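# On the Capacity of Multipartite Entanglement Distribution with Finite Coherence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate at which GHZ states can be assembled from Bell pairs that expire. Links generate pairs as independent Poisson processes with arbitrary known rates, operations and classical communication are instantaneous, and each pair is usable for a time $\tau$. Let $C$ be the capacity without expiry, and let $D$ be the mean time to collect the pairs for one state, also without expiry. For a switch that serves any $n$ of its $k$ users, and for any network that entangles all of its nodes along spanning trees, we give an explicit policy with rate at least $(1-16D/\tau)C$. For switches we find the exact worst case as $CD\to\infty$ and $D/\tau\to p\in(0,1)$: the surviving fraction of the capacity is $p/\log\frac1{1-p}$. When the admissible sets of links are the bases of an arbitrary matroid and $\tau\ge2D$, we prove that some policy loses only a fraction $O((D/\tau)\log^2(\tau/D))$. No constant depends on the size of the system or on the rates.

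## 1 Introduction

Conference key agreement, secret sharing and distributed sensing consume entangled states shared by many parties. A quantum network builds such states from Bell pairs, which its links produce at random times. Early pairs wait in memory for late ones, and they decohere while they wait. A designer therefore needs to know how long memories must last before the network can run close to its ideal rate.

Nain, Vardoyan, Guha and Towsley [1] analyzed a switch that joins any $n$ of its $k$ users. For $k>n$ identical links and perfect, unlimited memory, they found the capacity and the mean memory occupancy. They left open the effects of finite buffers, heterogeneous links and finite coherence times. We give capacity bounds for all three, with decoherence modeled by a cutoff.

In queueing terms, parts arrive on $k$ links, and certain sets of $n$ links form a complete kit. In a switch every $n$-set is a kit. In a network the kits are the spanning trees. In both cases they are the bases of a matroid. A part perishes at age $\tau$, and $C(\tau)$ is the largest achievable assembly rate.

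We show that one number controls the loss. It is the mean time $D$ needed to collect a single kit from scratch, which a simple simulation can estimate. Write $C$ for the ideal capacity, $\kappa\ge C$ for the minimum cut (Section 4.1), and
$$\varphi(p)=\frac{p}{\log\frac1{1-p}},\qquad 1-p\le\varphi(p)\le1-\frac p2\quad(0<p<1).$$
For Poisson links with known rates and a common cutoff, the results are these:

- every switch and every network satisfies (Section 5)
$$C(\tau)\ge\Big(1-\frac{16D}{\tau}\Big)C;$$
- if pairs never expire but each link holds at most $B$ of them, these systems have capacity at least $(1-16CD/B)C$ (Section 5);
- as $CD\to\infty$ and $D/\tau\to p\in(0,1)$, every switch retains at least the fraction $\varphi(p)$ of $C$, and the switch with $k=n$ identical links retains exactly this fraction (Sections 5 and 7);
- for every matroid and $\tau\ge2D$, with an absolute constant $c$ (Section 6),
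$$C(\tau)\ge\Big(1-c\,\frac D\tau\log^2\frac\tau D\Big)C;$$
- if $\kappa D\to\infty$ and $\tau\le\beta D$ for a fixed $\beta<1$, then $C(\tau)/C\to0$ (Section 7).

As an example, take $k=n+1$ links of rate $\mu$. By Little's law, the policy of [1] stores a pair for a mean time $(n-1)/(2\mu)$. Our bound shows that a cutoff of $16\log(n+1)/(\epsilon\mu)$ costs at most a fraction $\epsilon$ of the capacity.

Sections 2 and 3 give background and earlier work, and Section 4 sets up the model. Sections 5 and 6 construct the policies, Section 7 proves the upper bounds, and Section 8 concludes. Three proofs are deferred to the appendices.

## 2 Background

A GHZ state of $N$ qubits has the form $(|0\rangle^{\otimes N}+|1\rangle^{\otimes N})/\sqrt2$. A switch that shares a Bell pair with each of $n$ users can give them a GHZ state by measuring its own $n$ qubits. Likewise, Bell pairs on the edges of a spanning tree can be turned, by local operations and classical communication, into a GHZ state of all the nodes. We call either operation a *swap*. If swaps succeed independently with probability $q$, all rates are multiplied by $q$, so we take $q=1$.

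A common way to guarantee fidelity is to discard every pair older than a cutoff $\tau$, chosen as a fraction of the coherence time. We adopt this model. Purification and error correction are not considered.

## 3 Related Work

Vardoyan et al. [3] treat heterogeneous links, finite buffers and decoherence for the bipartite switch. The multipartite analyses in [1] and in its tripartite sequel [2] assume identical links and perfect memory. Avis et al. [4] and Goodenough et al. [5] study noise when a star produces one GHZ state at a time, and Hu et al. [6] determine the switch memory needed for one graph state. Here many states are in preparation at once. For networks without expiry, spanning-tree packing is known to give the optimal conference key rate; see [7].

Our system is an assembly-like queue [8], or a matching model on a hypergraph [9]. Recent work characterizes the stability of such models, also with reneging [10, 11]. Our question is how much throughput a deadline costs, uniformly over all instances.

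The closest general tool is Karger's sampling theorem for matroids [12]. Collecting pairs for a time $\tau$ and then packing bases, one obtains from it a relative loss of order $\sqrt{(\log n)/(C\tau)}$, up to logarithmic factors in $C\tau$. No such batch policy can beat the order $\tau^{-1/2}$, even for two identical links, by the central limit theorem. To reach the order $1/\tau$, a surplus must be carried over many lifetimes of a pair, and that is the main work of this paper.

Several ingredients come from elsewhere. Lemma 4.2 uses an exponential form of Aldous's martingale argument for hitting times [13], which he applied to spanning trees. Greedy packing with exponential prices, and the chain of flats in Lemma 5.3, are familiar from Thorup [14] and Fujishige [15]. Lemma 4.3 is in the spirit of inequalities of Maurey [16] and Wu [17]. The fixed-point step in Appendix B is the usual existence argument for equilibrium prices.

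## 4 The Model & Preliminaries

### 4.1 The Model

Let $E$ be a set of $k$ links carrying a loopless matroid of rank $n\ge1$. Link $i$ generates pairs as a Poisson process of rate $\mu_i>0$, independently of the other links. A swap consumes $n$ pairs, each of age at most $\tau$, whose links form a base. In a *switch*, all $n$-subsets of $E$ are bases. In a *network*, $E$ is the edge set of a connected graph on $n+1$ nodes and the bases are its spanning trees.

A policy knows the rates, sees the past and may randomize. The capacity $C(\tau)$ is the supremum over policies of $\liminf_{t\to\infty}\mathbb E[\text{number of swaps by time }t]/t$.

For a vector $x$ write $x(S)=\sum_{i\in S}x_i$. The *deficit* of a set of links or pairs is $d(S)=n-\operatorname{rank}(S)$. Its closure $\operatorname{cl}(S)$ consists of the links whose addition does not lower the deficit, and a *flat* is a set equal to its closure. Put $m(F)=\mu(E\setminus F)$ and, with minima over flats $F\ne E$,
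$$C=\min_F\frac{m(F)}{d(F)},\qquad\kappa=\min_F m(F).\tag{1}$$
Let $F_t$ be the closure of the pairs generated in $[0,t]$, let $T$ be the first time at which $F_t=E$, and let $D=\mathbb E[T]$. For the switch of [1],
$$C=\frac{k\mu}n,\qquad\kappa=(k-n+1)\mu,\qquad D=\frac1\mu\sum_{i=k-n+1}^k\frac1i .$$

Every base has at least $d(F)$ links outside $F$. Applied to a flat attaining $C$ in (1), this gives $C(\tau)\le C$ and $CD\ge1$. Since $d(F_t)$ drops at rate $m(F_t)\ge C\,d(F_t)$, we also have $CD\le1+\log n$.

From now on, time is scaled so that $C=1$. We set $t_0=D+2$, so that $3\le t_0\le3D$.

### 4.2 Preliminaries

We use the Mecke formula for Poisson processes [18] and the following theorem.

**Theorem 4.1 (Edmonds [19]).** *A multiset of links contains $J$ disjoint bases if and only if, for every flat $F$, at least $J\,d(F)$ of its members lie outside $F$.*

The next two lemmas are proved in Appendix A.

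**Lemma 4.2 (Collecting one kit).** *Let $\psi(t)=t-D-D\log(t/D)$.*

*(a) For $0<t\le D$, we have $\mathbb P(T\le t)\le e^{-\kappa\psi(t)}$.*

*(b) For $t\ge t_0$, the deficit $d(F_t)$ is stochastically dominated by a geometric variable on $\{0,1,\dots\}$ with mean $\frac{t_0}2e^{-(t-t_0)}$.*

**Lemma 4.3 (Change of intensity).** *Let $Z$ be a bounded function of a finite point configuration, such that adding a point changes $Z$ by an amount in $[0,1]$. Write $\mathbb E_\nu$ for expectation under a Poisson process of finite intensity $\nu$. For every real $\theta\ne0$,*
$$\log\mathbb E_\nu[e^{\theta Z}]\le\theta\,\mathbb E_{\nu'}[Z],\qquad\nu'=\frac{e^\theta-1}\theta\,\nu .$$

Both of our policies use *greedy selection*. Each available pair has a price, which on a given link is a continuous increasing function of its generation time. The pairs are examined in order of increasing price, and those that lower the deficit are selected. We need two standard facts about this procedure.

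**(G1)** If one pair is added to the input, the selected set either stays the same, or gains that pair and loses at most one other.

**(G2)** The selection can be carried out by raising a price level continuously. On each link outside the current closure, we inspect the available generation time, if any, whose price equals the level. Every pair found is selected, and inspection of a link stops once it enters the closure. Each link thus carries a *pointer*: earlier pairs have been selected or discarded, and later times have never been inspected. Inspection depends only on what has already been found, so the uninspected arrivals are conditionally still Poisson. By the compensation formula, the expected total price selected equals the expected integral of price times arrival rate over the inspected times.

## 5 Capacity of Switches and Networks

**Proposition 5.1 (Capacity).** *Every switch and every network satisfies*
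$$C(\tau)\ge(1-16D/\tau)\,C\qquad\text{for all }\tau>0.$$
*Let $a=1$ for switches and $a=2$ for networks. Along any sequence of such systems with $CD\to\infty$ and $D/\tau\to p\in(0,1/a)$,*
$$\liminf C(\tau)/C\ge\varphi(ap).$$

Call $x\in(0,\infty)^E$ a *load vector* if $x_i\le\mu_i$ for all $i$ and $x(E\setminus F)\ge d(F)$ for all flats $F$. For such a vector put
$$\lambda_i=\mu_i/x_i\ge1,\qquad U(t)=\sum_ix_ie^{-\lambda_it}.$$

**Lemma 5.2.** *For any matroid, any load vector, $\theta\in(0,1)$ and $\sigma\ge1/\theta$,*
$$1-C(\sigma+1)\le\big(1-\varphi(\theta)\big)\big(1+4U(\theta\sigma)/\kappa\big).$$

*Proof.* Let $h=1/\varphi(\theta)>1$, so that $e^{-\theta h}=1-\theta$. A pair of age $u$ on link $i$ has price
$$c_i(u)=\big((1+\xi_i)e^{-\theta\lambda_iu}-\xi_i\big)^+,\qquad\xi_i=\frac1{e^{\theta\lambda_i\sigma}-1}.$$
The price falls from $1$ at age $0$ to $0$ at age $\sigma$. The policy repeats the following round.

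1. Discard the pairs older than $\sigma$ and select greedily among the rest. Let $Y$ be the deficit of the selected set.
2. If $Y>0$, add newly generated pairs that lower the deficit, for at most one time unit. Swap as soon as a base is complete. If time runs out, discard the selected pairs.
3. Pause for a time $h$.

No swapped pair is older than $\sigma+1$. Let $u_i$ be the age of the pointer of link $i$, and define the bounded Lyapunov function
$$V=\sum_i\mu_i\int_{u_i}^\infty c_i(u)\,du .$$
Let $A$ be the total price selected in step 1, and let $u_i'\le\sigma$ be the pointer ages after that step. Discarding old pairs does not change $V$. By (G2), step 1 raises $V$ by $\mathbb E[A]$ on average.

Let $G_y$ be the closure when the price level is $y$. A link outside $G_y$ has $c_i(u_i')\ge y$. Hence
$$A+Y=\int_0^1d(G_y)\,dy\le\int_0^1x(E\setminus G_y)\,dy\le\sum_ix_ic_i(u_i').\tag{2}$$

Step 2 inspects only links with $u_i'=0$, so after the pause each pointer has age at least $u_i'+h$. For $v\ge0$ we have $c_i(u_i'+v)\ge(c_i(u_i')+\xi_i)e^{-\theta\lambda_iv}-\xi_i$. Integrating over $0\le v\le h/\lambda_i$ shows that steps 2 and 3 lower $V$ by at least
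$$\sum_ix_i\big[c_i(u_i')-(h-1)\xi_i\big].\tag{3}$$
Since $\theta\sigma\ge1$, we have $\sum_ix_i\xi_i\le2U(\theta\sigma)$. By (2) and (3), the drift of $V$ over a round is at most $-\mathbb E[Y]+\kappa z$, where $z=2(h-1)U(\theta\sigma)/\kappa$. The sum of $\mathbb E[Y]$ over $M$ rounds is therefore at most $M\kappa z+O(1)$.

Without the time limit, step 2 would take a mean time at most $Y/\kappa$. So $M$ rounds take a mean time at most $M(h+z)+O(1)$. By Markov's inequality, at most $Mz+O(1)$ of them fail on average. Restart from empty memories every $M$ rounds, apply the renewal-reward theorem and let $M\to\infty$. We obtain
$$C(\sigma+1)\ge\frac{1-z}{h+z}\ge\frac{1-2z}h,$$
which is the claim. ∎

**Lemma 5.3.** *Every switch ($a=1$) and every network ($a=2$) has a load vector with $U(at_0+s)\le2\kappa t_0^2e^{-s}$ for all $s\ge1$.*

*Proof.* *Switches.* Take $x_i=\min(1,\mu_i)$, and let $F$ be the set of links with $\mu_i>1$. If $|F|\ge n$, then $x(E)\ge n$. Otherwise $F$ is a flat and $x(E)=|F|+m(F)\ge n$. Since every $x_i\le1$, it follows that $x$ is a load vector.

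Order the links so that $\mu_1\ge\dots\ge\mu_k$. Then $\kappa=\sum_{i\ge n}\mu_i$. The number of links $i<n$ that generate nothing in $[0,t_0]$ is at most $d(F_{t_0})$ plus the number of pairs generated on the links $i\ge n$. Taking means and using Lemma 4.2(b),
$$\sum_{i<n}e^{-\mu_it_0}\le t_0/2+\kappa t_0 .$$
As $\lambda_i=\max(1,\mu_i)$, we get $U(t_0+s)\le(t_0/2+\kappa t_0+\kappa)e^{-s}$. This suffices because $\kappa\ge1$ and $t_0\ge3$.

*Networks.* Build flats $E=G_0\supset G_1\supset\dots\supset\emptyset$ as follows. Let $G_{j+1}$ minimize $\mu(G_j\setminus G)/(d(G)-d(G_j))$ over flats $G\subsetneq G_j$, and call the minimum $v_j$. Then $v_0=1$. Also $v_{j+1}\ge v_j$, since otherwise $G_{j+2}$ would have been a better choice than $G_{j+1}$. Set $x_i=\mu_i/v_j$ on $G_j\setminus G_{j+1}$, so that $x(E\setminus G_j)=d(G_j)$.

Given a flat $F$, let $G=\operatorname{cl}(G_{j+1}\cup(F\cap G_j))$. The definition of $v_j$ and submodularity of the rank give
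$$x\big((G_j\setminus G_{j+1})\setminus F\big)\ge d(G)-d(G_j)\ge d(F\cup G_{j+1})-d(F\cup G_j).$$
Summing over $j$ gives $x(E\setminus F)\ge d(F)$, so $x$ is a load vector.

Fix $v\ge1$ and let $r=x(\{i:\lambda_i\le v\})$. The links with $\lambda_i>v$ form a flat $G_j$, which splits the nodes into $r+1$ components. The links between these components have total rate at most $vr$, and each touches two components. Call a component *isolated* if none of the links leaving it generates a pair in $[0,t_0]$. By Jensen's inequality, the mean number of isolated components is at least $(r+1)e^{-2vt_0}$. Their number is at most $d(F_{t_0})+1$, so $r\le(1+t_0/2)e^{2vt_0}$. For $t=2t_0+s$,
$$U(t)=\int_1^\infty te^{-vt}\,x(\{i:\lambda_i\le v\})\,dv\le\Big(1+\frac{t_0}2\Big)\frac ts\,e^{-s}\le2t_0^2e^{-s}.\qquad∎$$

*Proof of Proposition 5.1.* Take $\sigma=\tau-1$ and $\theta=(at_0+s)/\sigma$. If $0<\theta<1$, the two lemmas give
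$$1-C(\tau)\le\big(1-\varphi(\theta)\big)\big(1+8t_0^2e^{-s}\big).$$
For the first claim we may assume $\tau\ge16D$. With $s=2t_0$, the second factor is at most $1.2$ and the first is at most $\theta\le12D/(\tau-1)\le12.8D/\tau$. For the second claim take $s=3\log t_0$. Then $\theta\to ap$ and the second factor tends to $1$. ∎

**Corollary 5.4 (Finite buffers).** *Consider a switch or network in which pairs never expire, but a link that holds $B$ pairs drops new ones. Its capacity is at least $(1-16CD/B)C$.*

*Proof.* Simulate the policy above with $\tau=B$ on all generated pairs, and serve its swaps from the buffers. Suppose a swap at time $t$ is the first to find a buffer empty. That link must have dropped a pair; let $s$ be the last time it did so. The number of swaps in $(s,t]$ that use the link then exceeds $B$ plus the number of pairs it generated in $(s,t]$. In the simulation, more than $B$ of these swaps use pairs generated by time $s$, so they occur in $(s,s+B]$. This is impossible, because swaps are more than one time unit apart. ∎

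## 6 Capacity under General Assembly Rules

Other matroids arise when a switch imposes quotas on disjoint groups of users, or must fill $n$ roles with qualified users. Lemma 5.3 relies on the structure of switches and graphs, so a different policy is needed.

**Proposition 6.1 (General capacity).** *For every matroid, all rates and every integer $K\ge1$,*
$$\tau\ge1280\,K^22^KD\quad\Longrightarrow\quad C(\tau)\ge(1-2^{1-K})\,C .$$
*Hence $1-C(\tau)/C\le c\,(D/\tau)\log^2(\tau/D)$ for $\tau\ge2D$, with $c$ an absolute constant.*

The policy builds bases on a fixed schedule. It fills gaps with simulated pairs, called *phantoms*, and later replaces them from a small reserve. The difficulty is that gaps come in bursts, which a small reserve cannot absorb. We therefore give the bases $K$ priority levels. As a link runs low, it withdraws first from a sparse set of bases and only later from denser sets.

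**The policy.** Put
$$J=64K2^K\lceil D\rceil,\qquad\Delta=4J,\qquad\gamma=2^{-K-1},\qquad\epsilon=54KD/J .$$
We describe the policy for rates $(1+\epsilon)\mu_i$ and rescale time at the end. Split each link at random into a *main* stream of rate $\mu_i$ and a *reserve* stream of rate $\epsilon\mu_i$. The policy runs in independent epochs, each a copy of the time interval $(-K\Delta,J^2]$. It depends on weights $w\in(0,\infty)^E$.

There is a *round* at each time $j\in\{1,\dots,J^2\}$ not divisible by $2^K$. Its *level* $\ell\in\{1,\dots,K\}$ is defined by $j\equiv2^{\ell-1}\pmod{2^\ell}$. Put $u_j=j-(\ell-1)\Delta$. The candidates in round $j$ are:

- the main pairs generated in $(j-K\Delta,u_j]$ and not yet selected;
- on each link $i$, a fresh Poisson process of phantoms of rate $2\mu_i$ on $(u_j,\infty)$.

A candidate at time $t$ on link $i$ has price $w_ie^{\gamma t}$. The round selects a base greedily and sets its real pairs aside.

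The intervals $(0,J],(J,2J],\dots$ are *batches*. Each contains $2^{-\ell}J$ rounds of level $\ell$. At the end of a batch, the policy pools the pairs set aside with the reserve pairs generated during the batch, and swaps as many disjoint bases as possible. No swapped pair is older than $K\Delta+J\le5KJ$.

Fix a batch, and let $\Pi(S)$ be the number of phantoms that it selects on links of $S\subseteq E$.

**Lemma 6.2 (Few phantoms).** *The weights can be chosen so that, for every batch and every $S$,*
$$\mathbb E\big[e^{\Pi(S)/(8K)}\big]\le e^{\mu(S)/2}.$$

*Proof.* We apply Lemma 4.3 to phantom streams by truncating them at a large time and passing to the limit. This is allowed because the underlying counts are bounded and almost surely eventually constant.

*Step 1: a probe.* Let $Q_j$ be the set of unselected main pairs just before round $j$. Imagine repeating round $j$ a total of $J$ times, starting from $Q_j$. The clock does not advance, selected pairs are removed, and each repetition has fresh phantoms of rate $\mu_i$. Given $Q_j$, let $z_j(S)$ be the expected total number of phantoms selected on $S$, and let $g_j(S)$ be the expected number in the first repetition. By (G1), removing real pairs never removes a phantom from the selected set. Hence
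$$z_j(S)\ge J\,g_j(S).\tag{4}$$

Add one main pair, or one phantom of an earlier round, to the input. By (G1) and induction over rounds, the set of unselected main pairs loses nothing and gains at most one pair. If this extra pair ever displaces a phantom, the two runs agree from then on. So adding a point changes $z_j(S)$ by an amount in $[-1,0]$.

*Step 2: comparison with a slower system.* For a round $j$ of level $\ell$, let $\mathbb E^{(j)}$ denote expectation when the main streams and the phantom streams of earlier rounds have their rates multiplied by
$$s_\ell=2^\ell\big(1-e^{-2^{-\ell}}\big)\ge1-2^{-\ell-1}.$$
The following lemma is proved in Appendix B.

> **Lemma 6.3 (Balanced weights).** *There are weights $w$ such that $\sum_j\mathbb E^{(j)}[z_j(\{i\})]\le2\mu_i$ for every link $i$, where the sum runs over all rounds of an epoch.*

Use these weights. Apply Lemma 4.3 to $-z_j(S)$ with $\theta=-2^{-\ell}$. With (4), this gives
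$$\mathbb E\big[\exp(2^{-\ell}Jg_j(S))\big]\le\exp\big(2^{-\ell}\,\mathbb E^{(j)}[z_j(S)]\big)\le e^{\mu(S)}.$$
Give a round of level $\ell$ the coefficient $2^\ell/(KJ)$. These coefficients sum to $1$ over the batch. By convexity, with $j$ running over the batch,
$$\mathbb E\Big[\exp\Big(\frac1K\sum_jg_j(S)\Big)\Big]\le e^{\mu(S)}.\tag{5}$$

*Step 3: from means to counts.* Let $N_j$ be the number of phantoms that round $j$ actually selects on $S$. Condition on the $\sigma$-field $\mathcal F_j$ generated by all main pairs and all earlier phantoms. By (G1), an extra phantom on $S$ changes $N_j$ by $0$ or $1$, and one outside $S$ changes it by $0$ or $-1$.

Apply Lemma 4.3 with $\theta=1$ to the phantoms on $S$. Then apply it with $\theta=-1$ to the negative of the resulting mean, viewed as a function of the other phantoms. This bounds $\log\mathbb E[e^{N_j}\mid\mathcal F_j]$ by the mean of $N_j$ under phantom rates $2(e-1)\mu_i$ on $S$ and $2(1-e^{-1})\mu_i$ outside $S$.

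All these rates lie in $[\mu_i,4\mu_i]$. By the Mecke formula, that mean is the integral, against the phantom intensity on $S$, of the probability that an inserted phantom is selected. This probability can only grow when all phantom rates are lowered to $\mu_i$. Therefore
$$\mathbb E[e^{N_j}\mid\mathcal F_j]\le e^{4g_j(S)}.$$
Jensen's inequality and successive conditioning now give
$$\mathbb E\Big[\exp\Big(\frac1{4K}\sum_j\big(N_j-4g_j(S)\big)\Big)\Big]\le1 .$$
Since $\Pi(S)=\sum_jN_j$, the lemma follows from this bound, (5) and the Cauchy–Schwarz inequality. ∎

*Proof of Proposition 6.1.* Let $R(S)$ count the reserve pairs of the batch on $S$. Define
$$X=\max_F\big[\Pi(E\setminus F)-R(E\setminus F)\big]\ge0,$$
and let $F^*$ be a maximizing flat. The batch selects $J'=(1-2^{-K})J$ bases. For each flat $F\neq E$, the pool therefore has at least $J'd(F)-X\ge(J'-X)d(F)$ pairs outside $F$. By Theorem 4.1, it yields at least $J'-X$ swaps.

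To bound $X$, let $\alpha=1/(8K)$ and mark each reserve pair independently with probability $1-e^{-\alpha}\ge1/(9K)$. The closure of the marked pairs is independent of $\Pi$. It has the law of $F_t$, and we denote it so, where
$$t=\epsilon J(1-e^{-\alpha})\ge6D\ge t_0+\log t_0+1 .$$
Given $\Pi$ and $R$, the event $F_t\subseteq F^*$ has probability $e^{-\alpha R(E\setminus F^*)}$. On that event, $\Pi(E\setminus F_t)\ge\Pi(E\setminus F^*)$. By Lemma 6.2,
$$\mathbb E[e^{\alpha X}]\le\mathbb E\big[e^{\alpha\Pi(E\setminus F_t)}\big]\le\mathbb E\big[e^{m(F_t)/2}\big].$$

The process $2^{d(F_s)}\exp\big(\frac12\int_0^sm(F_u)\,du\big)$ is a martingale, and $m(F_s)$ is nonincreasing. Using the martingale on $[t-1,t]$ bounds the last expectation by $\mathbb E[2^{d(F_{t-1})}]$. By Lemma 4.2(b), $d(F_{t-1})$ is dominated by a geometric variable of mean $1/2$, so this is at most $2$. Hence $\mathbb E[X]\le8K\log2\le6K$.

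An epoch has $J$ batches and length $J^2+4KJ$, so the swap rate is at least $1-2^{-K}-10K/J$. Now slow time by the factor $1+\epsilon\le2$ to restore the rates $\mu_i$. The swap rate is then at least
$$1-2^{-K}-64KD/J\ge1-2^{1-K},$$
and the ages are at most $10KJ\le1280K^22^KD$. The last assertion follows by taking the largest admissible $K$. If there is none, it holds trivially for large $c$. ∎

## 7 Upper Bounds on the Capacity

We first show that the curve $\varphi$ is attained. Since $1-\varphi(p)\ge p/2$, the order $D/\tau$ cannot be improved in general.

**Proposition 7.1 (The worst switch).** *Consider the switch with $k=n$ identical links, or a tree network with $n$ identical links. If $n\to\infty$ and $D/\tau\to p\in(0,1)$, then $C(\tau)/C\to\varphi(p)$.*

*Proof.* The two systems have the same matroid. All rates equal $1$ and $D\sim\log n$, so Proposition 5.1 for switches gives the lower bound.

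Let $I(x)=1-x+x\log x$. Take $x=1-p$ and $t=(\log n)/I(x)$. Since $I(x)<p$, we have $t>\tau$ for large $n$. The swaps in an interval of length $t-\tau$ use pairs from an interval of length $t$. Their number is thus at most the minimum $M$ of $n$ independent Poisson variables of mean $t$.

For $x<x'<1$, Cramér's theorem shows that each of these variables is at most $x't$ with probability $n^{-I(x')/I(x)+o(1)}$. As $I(x')<I(x)$, we get $\mathbb P(M>x't)\to0$. The variables $M/t$ are uniformly integrable, so $\mathbb E[M]\le(x+o(1))t$. Therefore
$$\limsup C(\tau)\le\frac{x}{1-I(x)/p}=\varphi(p).\qquad∎$$

Next we show that a cutoff below $D$ is not enough once $\kappa D$ is large. For the switch of [1], $\kappa D\ge\log n$ for every $k$.

**Proposition 7.2 (Short cutoffs).** *For every matroid,*
$$C(\tau)\le2C\,(1+\kappa\tau)\,\mathbb P(T\le\tau+2/\kappa).$$
*In particular, $C(\tau)/C\to0$ if $\kappa D\to\infty$ and $\tau\le\beta D$ for a fixed $\beta<1$.*

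*Proof.* Let $F\ne E$ be a flat with $m(F)=d(F)$. Pairs outside $F$ appear at rate $d(F)$, and each swap uses at least $d(F)$ of them. So it suffices to bound the probability that a given pair can be used.

A pair can be used only if, in some window of length $\tau$ containing it, the other pairs have deficit at most $1$. Each such window lies in one of at most $1+\kappa\tau$ fixed windows of length $\tau+1/\kappa$. By the Mecke formula, the probability is at most $(1+\kappa\tau)\,\mathbb P(d(F_{\tau+1/\kappa})\le1)$. A deficit of $1$ is removed within a further time $1/\kappa$ with probability at least $1-e^{-1}>1/2$. This proves the inequality. The limit follows from Lemma 4.2(a). ∎

## 8 Conclusion

With Poisson links and a common cutoff, a switch or spanning-tree network loses at most a fraction $16D/\tau$ of its capacity, whatever its size and rates. For switches the limiting worst case is exactly $\varphi(D/\tau)$. For every matroid the loss has the order $D/\tau$ at most, up to a squared logarithm. These are worst-case statements, and a system with many spare links may lose much less.

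We have not determined whether the factor $2$ for networks or the logarithms for general matroids can be removed. The weights in Section 6 come from a fixed-point theorem, and we give no efficient way to compute them.

Networks with repeaters need a different time scale. Join two users by a direct link of rate $1$ and by $N^2$ disjoint two-link paths, all of whose links have rate $1/N$. Then $D\le1$ and the ideal capacity is $N+1$, yet $C(\tau)\le1+2\tau$.

## References

1. P. Nain, G. Vardoyan, S. Guha, D. Towsley. On the analysis of a multipartite entanglement distribution switch. *Proc. ACM Meas. Anal. Comput. Syst.* 4, 2020. arXiv:2212.01784.
2. P. Nain, G. Vardoyan, S. Guha, D. Towsley. Analysis of a tripartite entanglement distribution switch. *Queueing Systems* 101, 2022.
3. G. Vardoyan, S. Guha, P. Nain, D. Towsley. On the stochastic analysis of a quantum entanglement distribution switch. *IEEE Trans. Quantum Eng.* 2, 2021.
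4. G. Avis, F. Rozpędek, S. Wehner. Analysis of multipartite entanglement distribution using a central quantum-network node. *Phys. Rev. A* 107, 2023.
5. K. Goodenough, X. Chen, P. Emonts. Exact noise characterization of entanglement distribution in star networks. arXiv:2606.07043.
6. L. Hu et al. Entanglement distribution in quantum switch networks: memory limits and achievability. arXiv:2610.28596.
7. A. Trushechkin, H. Kampermann, D. Bruß. Spanning-tree-packing protocol for conference key propagation in quantum networks. arXiv:2506.04105.
8. J. M. Harrison. Assembly-like queues. *J. Appl. Probab.* 10, 1973.
9. Y. Rahmé, P. Moyal. A stochastic matching model on hypergraphs. arXiv:1907.12711.
10. F. Mathieu. Online stochastic matchings: stability on hypergraphs. arXiv:2607.18935.
11. D. D. Nguyen, A. Bušić. Stability in stochastic hypergraph matching III: general reneging. arXiv:2609.15532.
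12. D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Math. Programming* 82, 1998.
13. D. J. Aldous. Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. arXiv:1604.06418.
14. M. Thorup. Fully-dynamic min-cut. *Combinatorica* 27, 2007.
15. S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5, 1980.
16. B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.* 1, 1991.
17. L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields* 118, 2000.
18. G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.
19. J. Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards* 69B, 1965.

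## A General Results

### A.1 Proof of Lemma 4.2

Fix $1\le r\le n$. Let $T_r\le T$ be the first time at which $d(F_t)<r$, and let $h(F)$ be its mean when the process starts from the flat $F$. Let $b>0$ be a lower bound for $m$ on flats of deficit $r$. We may take $b=r$, and for $r=1$ also $b=\kappa$.

For $d(F)\ge r$ put $\delta_i=h(F)-h(\operatorname{cl}(F\cup\{i\}))$. First-step analysis gives $\sum_i\mu_i\delta_i=1$. Run the process from $F$ and from $\operatorname{cl}(F\cup\{i\})$ with the same arrivals. When the second run stops, the first has deficit at most $r$. Hence $0\le\delta_i\le1/b$.

By convexity, for every real $u$,
$$\sum_i\mu_i\big(e^{-bu\delta_i}-1\big)\le b(e^{-u}-1).$$
So $\exp\big(bu\,h(F_t)+b(1-e^{-u})t\big)$ is a supermartingale up to $T_r$, and Fatou's lemma gives
$$\mathbb E\big[e^{b(1-e^{-u})T_r}\big]\le e^{bu\,\mathbb E[T_r]}.$$
Take $u=\log(t/D)$ and apply Markov's inequality. For $t\le D$, $r=1$ and $b=\kappa$, this proves (a). For $t\ge D$ and $b=r$, it gives $\mathbb P(d(F_t)\ge r)\le e^{-r\psi(t)}$.

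The inequality $y-\log(1+y)\ge y^2/(2+2y)$ at $y=2/D$ gives $\psi(t_0)\ge2/t_0$. Thus $d(F_{t_0})$ is dominated by a geometric variable of mean $1/(e^{2/t_0}-1)\le t_0/2$. After $t_0$ the deficit drops at a rate at least equal to itself. It is therefore dominated by a population whose members die independently at rate $1$. Independent thinning of a geometric variable gives a geometric variable, which proves (b). ∎

### A.2 Proof of Lemma 4.3

For $0\le t\le1$, let $v(\omega,t)$ be the mean of $Z$ on the union of $\omega$ with a Poisson process of intensity $(1-t)\nu'$. Let $\nabla_yv\in[0,1]$ be the change in $v$ when a point $y$ is added. Then $\partial_tv=-\int\nabla_yv\,\nu'(dy)$.

Let $\omega_t$ start empty and gain points at rate $\nu$. The drift of $e^{\theta v(\omega_t,t)}$ is
$$e^{\theta v}\int\Big[e^{\theta\nabla_yv}-1-(e^\theta-1)\nabla_yv\Big]\nu(dy),$$
which is nonpositive by convexity. Comparing the means at $t=1$ and $t=0$ proves the lemma. ∎

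## B Proof of Lemma 6.3

Put $f_i(w)=\sum_j\mathbb E^{(j)}[z_j(\{i\})]$ and $W=\sum_iw_i\mu_i$. We first prove that, for all weights,
$$\sum_iw_if_i(w)\le W.\tag{6}$$

Fix a round $j$ of level $\ell$. Write $s=s_\ell$ and $\rho=1-2^{-\ell}$, so that $s-\gamma\ge\rho\ge1/2$. Run the slowed system through the rounds before $j$, and then run the $J$ repetitions of the probe. Main pairs have rate $s\mu_i$, and all phantom streams have at least this rate. Let $p_i$ be the position in time of the pointer on the main stream of link $i$. At an integer time $t$ define
$$\Phi_t=\sum_is\mu_iw_i\exp\big(\gamma\max(p_i,\,t-\ell\Delta)\big).$$
Moving a pointer past expired pairs does not change $\Phi_t$, because $\ell\le K$.

*One round.* Consider a round, or a repetition of the probe, and condition on all previous inspections. Let $A$ be the total price of the selected base. Write $w_i=e^{\gamma b_i}$, and let $d(y)$ be the deficit when the price level is $e^{\gamma y}$. Then
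$$A=\gamma\int_{\mathbb R}e^{\gamma y}d(y)\,dy .$$
A link outside the closure offers candidates at rate at least $s\mu_i$ once $y>b_i+p_i$. Since $m(F)\ge d(F)$, selections occur at a rate at least
$$s\,d(y)-\sum_is\mu_i\mathbf 1\{y\le b_i+p_i\}.$$
In particular, $\mathbb E[d(y)]=O(e^{-sy})$ as $y\to\infty$, so $\mathbb E[A]<\infty$. Multiply the rate by $e^{\gamma y}$, integrate and use (G2). We obtain $\gamma\,\mathbb E[A]\ge s\,\mathbb E[A]-\Phi_t$, and hence
$$\mathbb E[A]\le\Phi_t/\rho .\tag{7}$$

The round raises $\Phi_t$ by at most $\gamma$ times the integral of price times rate over the inspected parts of the main streams. By (G2), this has mean at most $\gamma\,\mathbb E[A]$. So the round multiplies the mean of $\Phi_t$ by at most $e^{\gamma/\rho}$. A round of level above $\ell$ leaves $\Phi_t$ unchanged, since it inspects no main stream beyond time $t-\ell\Delta$.

*Many rounds.* Initially $\Phi_1\le We^{\gamma(1-\ell\Delta)}$. Advancing the clock from $t-1$ to $t$ adds at most $We^{\gamma(t-\ell\Delta)}$. Among the times $t,\dots,j-1$, at most $\rho(j-t)+1$ are rounds of level at most $\ell$. Therefore, at the start of the probe,
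$$\mathbb E[\Phi_j]\le jWe^{\gamma(j-\ell\Delta+2)}.$$
By (7), the $J$ repetitions have mean total price at most $2JjWe^{\gamma(j-\ell\Delta+2J)}$. Each of their phantoms on link $i$ costs at least $w_ie^{\gamma u_j}$, where $u_j=j-\ell\Delta+4J$. Thus
$$\sum_iw_i\,\mathbb E^{(j)}[z_j(\{i\})]\le2J^3e^{-2\gamma J}\,W .$$
There are at most $J^2$ rounds. Since $2\gamma J=64K\lceil D\rceil$ and $\log J\le5K\lceil D\rceil$, we have $2J^5e^{-2\gamma J}\le1$. This proves (6).

*Choice of weights.* For fixed $w$, the selections depend on the order of finitely many prices: those of the main pairs, and that of the first phantom on each link in each round or repetition. These prices are almost surely distinct. By bounded convergence, $f$ is continuous.

Let $G(w)=f(w)-\mu$. For small $\delta>0$, let $\Sigma=\{w:\ w_i\ge\delta\text{ for all }i,\ \sum_iw_i=1\}$. By Brouwer's theorem, the map that sends $w$ to the Euclidean projection of $w+G(w)$ onto $\Sigma$ has a fixed point $w$. At this point, by (6),
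$$\langle v,G(w)\rangle\le\langle w,G(w)\rangle\le0\qquad\text{for all }v\in\Sigma .$$
Take $v$ with all coordinates equal to $\delta$ except the $i$th. Since $G(w)\ge-\mu$ coordinatewise,
$$\big(1-(k-1)\delta\big)\,G_i(w)\le\delta\,\mu(E).$$
For $\delta$ small enough, this gives $f_i(w)\le2\mu_i$ for every $i$. ∎
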